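# Combinatorial Multi-access Coded Caching with Fewer Files than Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-access network of Muralidhar, Katyal and Rajan, every $r$-subset of $C$ caches serves one user. Their scheme is optimal under uncoded placement when the number of files $N$ is at least the number of users. We study the opposite case. We give a scheme with uncoded placement that determines the optimal rate per file under uncoded placement to within an additive $(6+2\ln r)/r$, for all $C$, all $N\le\binom Cr$ and all cache sizes. For suitable parameters with many caches, it improves on the earlier schemes by a factor exponential in $r$. For $N=r=2$, $C\ge5$ and small cache size $M$, we find the optimal rate exactly. It is $2-\frac94M$ under uncoded placement and $2-\frac{16}{7}M$ under arbitrary placement. Thus the acyclic bound, which is exact for dedicated caches under uncoded placement, is not exact here. Our schemes need very large files.

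## I. Introduction

Coded caching [1] designs placement and delivery together so that one transmission helps several users. In [2] it was extended to a network of $C$ caches, each of size $M$ files, with one user for every set of $r$ caches. Few caches then support very many users, namely $K=\binom Cr$. However, [2] assumes $N\ge K$. With $40$ caches and $r=10$, this asks for more than $8\times10^8$ files.

When $N<K$, some users must request the same file. For dedicated caches ($r=1$), the resulting saving is known exactly under uncoded placement [5]. This paper asks how large the saving is for $r\ge2$.

### A. Known results

*1) Muralidhar-Katyal-Rajan (MKR) Scheme [2]:* At $M=Nt/C$, this scheme has rate $\binom{C}{t+r}/\binom Ct$, whatever $N$ is. Brunero and Elia [3] proved it optimal under uncoded placement for $N\ge K$. Their converse uses the acyclic index coding bound, as do [5] and [6].

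*2) Namboodiri-Rajan (NR) Schemes [4]:* The first NR scheme uses coded placement to obtain the MKR rate at the smaller memory given by $1-rM/N=\binom{C-r}{t}/\binom Ct$. The second achieves $N-CM$ for small $M$, provided $N>\binom{C-1}{r}$. The same work gives a converse for arbitrary placement. For $N=r=2$ and small $M$, it equals the cut-set bound $2-3M$.

*3) Yu-Maddah-Ali-Avestimehr (YMA) Scheme [5]:* For $r=1$ and $N<K$, some transmissions of [1] are redundant. Removing them meets the acyclic bound.

*4) File-wise Delivery:* The server can send MDS parities of each file separately. The rate is $N\binom{C-r}{t}/\binom Ct$ under the MKR placement, and $N-rM$ under MDS-coded placement.

### B. Contributions

Let $\sigma$ be the least integer with $\binom{\sigma}{r}\ge N$. The users of any $\sigma$ caches can request the whole library, so the server must send at least what those caches lack. Each user reads only $r$ caches, and $\sigma$ may be far larger than $r$. We show that for large $r$ this bound is nevertheless nearly achievable.

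- Theorem 1 gives a scheme with uncoded placement and a parameter $s$. All but $\binom sr$ of the files cost only as much as if every user had read $s$ caches.
- For $N\le K$, Theorem 3 bounds the gap to the optimal uncoded-placement rate by $N(6+2\ln r)/r$. For $M\le N/C$, this also holds against arbitrary placements. The theorem gives a bound on the ratio of the two rates as well, for $C\to\infty$.
- For $N=r=2$ and $C\ge5$, Theorems 2 and 4 give the exact optimal rates at small memory. Both the schemes and the converse are new.

Some ingredients are borrowed. The variables $z_w$ in Section II are an algebraic form of iterated integrals [8], and our recursion passes through the retrieval of linear functions, studied for dedicated caches in [7]. Very long blocks are used in a similar spirit in interference alignment [9] and in amortized secret sharing [10]. Lemma 3 uses the standard spinor representation of a Clifford algebra [11]. A related contrast between half rank and full rank appears in [12]. Caching sums of subfiles at small memory is due to [13].

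*Notations:* $[n]=\{1,\dots,n\}$. The field $\mathbb F$ is finite, sufficiently large and of characteristic 2.

## II. The Proposed Scheme

The server holds independent uniform files $W_1,\dots,W_N$ of unit size. Cache $i\in[C]$ stores a function $Z_i$ of the files, of size at most $M$. Users are the $r$-subsets $U\subset[C]$, where $2\le r<C$. The demands may repeat and are known to everyone. After one broadcast, each user must decode its file without error from the broadcast and $(Z_i)_{i\in U}$.

The rate is the largest broadcast size over all demands. Let $R^*(M)$ be its infimum over all schemes and file sizes. Let $R_u^*(M)$ be the infimum under uncoded placement, where caches store file symbols directly. Both are convex, by memory sharing.

Fix integers $m\ge C$, $t\ge1$ and $s$ with $r\le s\le m$.

### Placement Phase

Split each file into $m^t$ equal subfiles $W_{n,j}$, indexed by tuples $j\in[m]^t$. Cache $i$ stores
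$$Z_i=\{W_{n,j}: n\in[N],\ i\text{ occurs in }j\}.$$
Thus $M/N=1-(1-1/m)^t$.

*Remark 1.* For $m=C$ and $t=1$, this is the MKR placement at $M=N/C$.

### Delivery Phase

The delivery is computed in $t$ rounds, each of which removes one coordinate of $j$. We first build the code used in a round.

Consider words $w$ whose letters are pairs $(i,a)\in[m]\times[s]$. Take a variable $z_w$ for every word of length $1$ to $r$, and put $z_\emptyset=1$. Let $\mathcal A$ be the commutative polynomial ring over $\mathbb F$ in these variables, modulo the relations $z_w^2=0$. It has finite dimension over $\mathbb F$.

Let $\partial_{ia}$ be the $\mathbb F$-linear derivation of $\mathcal A$ with
$$\partial_{ia}z_w=\begin{cases}z_{w'}&\text{if }w=(i,a)w',\\0&\text{otherwise.}\end{cases}$$
It is well defined because $\partial_{ia}(z_w^2)=0$ in characteristic 2.

Take an $m\times s$ Cauchy matrix $(\xi_{ia})$ over $\mathbb F$, so that all its square submatrices are invertible. Define $\mathbb F$-linear maps $T_i:\mathcal A^s\to\mathcal A$ by
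$$T_iu=\sum_{a=1}^s(\xi_{ia}u_a+\partial_{ia}u_a).$$

**Lemma 1.** Let $u\in\mathcal A^s$.

(a) If $I\subseteq[m]$ and $|I|=l\le s$, then $u$ is determined by $(T_iu)_{i\in I}$ and $u_1,\dots,u_{s-l}$.

(b) If $w=(i,a)w'$, then $T_i(z_wu)=z_wT_iu+z_{w'}u_a$. If $w$ does not begin with a letter $(i,\cdot)$, then $T_i(z_wu)=z_wT_iu$.

*Proof.* Part (b) is the product rule. For (a), suppose that the given data vanish but $u\ne0$. Give $z_w$ degree $|w|$, so that every $\partial_{ia}$ lowers degrees by one. Let $\bar u\neq0$ be the homogeneous part of $u$ of highest degree. Then $\sum_{a>s-l}\xi_{ia}\bar u_a=0$ for all $i\in I$. This $l\times l$ system is invertible, so $\bar u=0$, a contradiction. ∎

Let $\Pi$ be the set of $r$-tuples of distinct elements of $[C]$. Given vectors $u^\rho\in\mathcal A^s$ for $\rho\in\Pi$, define
$$X(a_1,\dots,a_r)=\sum_{\rho\in\Pi}z_{(\rho_1,a_1)\cdots(\rho_r,a_r)}\,u^\rho,\qquad a_l\in[s-l].\tag{1}$$
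In total, (1) consists of $s(s-1)\cdots(s-r)$ elements of $\mathcal A$.

**Lemma 2.** Suppose user $U$ knows (1), and knows $T_iu^\rho$ for all $i\in U$ and $\rho\in\Pi$. Then it can recover $u^\pi$ for each of the $r!$ orderings $\pi$ of $U$.

*Proof.* If $s=r$, use Lemma 1(a). Otherwise fix $\pi$, and for $0\le l\le r$ put
$$Y_l(a_{l+1},\dots,a_r)=\sum_{\rho:\ \rho_1=\pi_1,\dots,\rho_l=\pi_l}z_{(\rho_{l+1},a_{l+1})\cdots(\rho_r,a_r)}\,u^\rho .$$
Then $Y_0=X$ and $Y_r=u^\pi$. Let $Y_l^{[i]}$ be the same sum with each $u^\rho$ replaced by $T_iu^\rho$. The user can compute $Y_l^{[i]}$ for every $i\in U$.

Suppose it knows $Y_{l-1}$. By Lemma 1(b),
$$T_{\pi_l}Y_{l-1}(a_l,\dots,a_r)=Y_{l-1}^{[\pi_l]}(a_l,\dots,a_r)+\big(Y_l(a_{l+1},\dots,a_r)\big)_{a_l}.$$
Letting $a_l$ range over $[s-l]$ gives the first $s-l$ coordinates of $Y_l$.

The entries of each $\rho$ are distinct, so no word in $Y_l$ begins with a letter $(\pi_k,\cdot)$ for $k\le l$. Hence $T_{\pi_k}Y_l=Y_l^{[\pi_k]}$ is known for all $k\le l$. Lemma 1(a) now gives $Y_l$, and induction on $l$ finishes the proof. ∎

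To apply this code to uncoded caches, we split each $v\in\mathcal A^m$ into two parts. By Lemma 1(a) and a dimension count, there is a unique $\varphi(v)\in\mathcal A^s$ with $T_i\varphi(v)=v_i$ for all $i\in[s]$. Put
$$\psi(v)=\big(v_i-T_i\varphi(v)\big)_{s<i\le m}\in\mathcal A^{m-s}.$$
Both maps are $\mathbb F$-linear, and together they determine $v$. For every $i\in[m]$, the value $T_i\varphi(v)$ can be computed from $v_i$ and $\psi(v)$.

The rounds act on a slightly more general problem. In a *$(t,n,d)$ problem*:

- The server holds vectors $L_j\in\mathbb F^n$ for $j\in[m]^t$.
- Cache $i$ knows $L_j$ whenever $i$ occurs in $j$.
- User $U$ wants $G_UL_j$ for all $j$, where $G_U$ is a publicly known $d\times n$ matrix.

Taking one symbol from each subfile gives a $(t,N,1)$ problem, in which $G_U$ selects the requested file.

Put $b=r!\dim\mathcal A$ and $B=\binom sr$. One round converts $b$ copies of a $(t,n,d)$ problem, all with the same matrices, into a single $(t-1,n',d')$ problem with
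$$n'=b\big(n(m-s)+dB(s-r)\big),\qquad d'=bd(m-r).\tag{2}$$

Fix $j'\in[m]^{t-1}$. The $b$ copies of entry $\nu$ of $L_{(i,j')}$ can be read as $r!$ elements of $\mathcal A$. As $i$ ranges over $[m]$, this gives vectors $v^{\nu,k}\in\mathcal A^m$ for $\nu\in[n]$ and $k\in[r!]$. Number the orderings $\pi$ of each user $U$ by $k(\pi)\in[r!]$. At these positions, $U$ wants the vectors
$$y^{\mu,\pi}=\sum_{\nu}G_U(\mu,\nu)\,v^{\nu,k(\pi)},\qquad\mu\in[d],\quad\pi\text{ an ordering of }U.$$

The new vector $L'_{j'}$ consists of all the $\psi(v^{\nu,k})$ and, for each $\mu\in[d]$, the code (1) built from $u^\rho=\varphi(y^{\mu,\rho})$. Since $s(s-1)\cdots(s-r)=r!\,B(s-r)$, its length is $n'$.

We now show that solving the new problem solves the old ones.

*Proof.* Suppose first that user $U$ has all of $L'_{j'}$. For $i\in U$, it knows coordinate $i$ of every $v^{\nu,k}$, and hence of every $y^{\mu,\rho}$. By linearity it also knows every $\psi(y^{\mu,\rho})$. It can therefore compute $T_i\varphi(y^{\mu,\rho})$ for all $i\in U$ and $\rho\in\Pi$. Lemma 2 gives $\varphi(y^{\mu,\pi})$ for every ordering $\pi$ of $U$, and with it $y^{\mu,\pi}$.

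All these steps are $\mathbb F$-linear and do not depend on $j'$. The wanted symbols in the coordinates outside $U$ number $d'$. They therefore equal $G'_UL'_{j'}$ plus a linear function of symbols in the user's caches, for a $d'\times n'$ matrix $G'_U$ independent of $j'$. So the user only needs $G'_UL'_{j'}$ for every $j'$.

Finally, if $i$ occurs in $j'$, then cache $i$ knows all the data from which $L'_{j'}$ is computed. The new problem is thus a $(t-1,n',d')$ problem. ∎

Let every subfile have $b^t$ symbols. After $t$ rounds, one vector remains, and the server broadcasts it. The users decode by undoing the rounds in reverse order.

**Theorem 1.** For every $N$, and all integers $m\ge C$, $t\ge1$ and $r\le s\le m$, the scheme has uncoded placement with $M/N=1-(1-1/m)^t$ and rate
$$R=\binom sr\Big(1-\frac rm\Big)^t+\Big(N-\binom sr\Big)\Big(1-\frac sm\Big)^t.\tag{3}$$
Consequently, for every $C$, every $s\ge r$ and $0<\gamma<1$,
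$$R_u^*(\gamma N)\le\binom sr(1-\gamma)^r+\Big(N-\binom sr\Big)(1-\gamma)^s.\tag{4}$$

*Proof.* Write the parameters after $g$ rounds as $n=(mb)^gn_g$ and $d=(mb)^gd_g$, with $n_0=N$ and $d_0=1$. By (2),
$$d_{g+1}=\Big(1-\frac rm\Big)d_g,\qquad n_{g+1}-Bd_{g+1}=\Big(1-\frac sm\Big)(n_g-Bd_g).$$
A file has $(mb)^t$ symbols, so the rate is $n_t$, which is (3). For (4), take $t=\lfloor\ln(1-\gamma)/\ln(1-1/m)\rfloor$ and let $m\to\infty$. ∎

*Remark 2.* Large files cannot be avoided entirely. Take the MKR placement at $M=N/C$, with $N\ge2$ and $f$ symbols per subfile. A linear broadcast of rate below $N(1-r/C)$ has a kernel of dimension greater than $Nrf$. Each user then fails to decode at least one file, so this kernel serves at most $(N-1)^K$ of the $N^K$ demands. There are at most $|\mathbb F|^{(NCf)^2}$ kernels. Hence linear delivery can beat file-wise delivery on all demands only if $f^2\ln|\mathbb F|\ge K/(N^3C^2)$.

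### Example

Let $r=2$ and $s=3$. The code (1) consists of the two vectors
$$X(a,1)=\sum_{i\ne j}z_{(i,a)(j,1)}u^{(i,j)},\qquad a=1,2.$$
User $\{1,2\}$ applies $T_1$ and cancels the known terms. This leaves the first two coordinates of $Y=\sum_{j\ne1}z_{(j,1)}u^{(1,j)}$. The known value $T_1Y$ supplies the third.

Applying $T_2$ to $Y$ yields the first coordinate of $u^{(1,2)}$. The values $T_1u^{(1,2)}$ and $T_2u^{(1,2)}$ supply the other two. Exchanging the two caches recovers $u^{(2,1)}$ from the same $X$. For $N=4$ and $M=4/C$, the rate is $4-9/C$, against $4-8/C$ for file-wise delivery.

## III. The Proposed Schemes for Two Files

Let $N=r=2$ and $C\ge5$. Here Theorem 1 does not improve on file-wise delivery, and we use a different construction. Put $\kappa=2^{C-2}$.

**Lemma 3.** For every graph $\Gamma$ on $[C]$, there are $2\kappa\times4\kappa$ matrices $P_1,\dots,P_C$ of rank $2\kappa$ with the following property. The stacked matrix $(P_i;P_j)$ has rank $4\kappa$ if $\{i,j\}\in\Gamma$, and rank $3\kappa$ for every other pair $i\ne j$.

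*Proof.* On the $4\kappa$-dimensional space $\mathbb F[z_1,\dots,z_C]/(z_1^2,\dots,z_C^2)$, define the operators
$$P_i=\frac{\partial}{\partial z_i}+\sum_{k>i,\ \{i,k\}\in\Gamma}z_k,$$
where $z_k$ acts by multiplication. In characteristic 2 they satisfy
$$P_i^2=0,\qquad P_iz_j+z_jP_i=\delta_{ij},\qquad P_iP_j+P_jP_i=\mathbf 1[\{i,j\}\in\Gamma].$$

If $P_iy=0$, then $y=P_iz_iy$. So the kernel of $P_i$ equals its image, and both have dimension $2\kappa$.

If $\{i,j\}\in\Gamma$, the last relation shows that $\ker P_i\cap\ker P_j=0$. Otherwise $P_j$ and $z_j$ commute with $P_i$, so they act on $\ker P_i$. The argument just given, applied on this space, shows that $\ker P_i\cap\ker P_j$ has dimension $\kappa$. Finally, identify the image of each $P_i$ with $\mathbb F^{2\kappa}$. ∎

### Placement Phase

Split $W_n$ into $C$ subfiles $W_{n,i}\in\mathbb F^{2\kappa}$.

- In the *uncoded scheme*, $Z_i=(W_{1,i},W_{2,i})$. This is the MKR placement, with $M=2/C$.
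- In the *coded scheme*, let $W'_{n,i}$ be the first three quarters of $W_{n,i}$ and $W''_{n,i}$ the last quarter. Put $Z_i=(W'_{1,i},\,W'_{2,i},\,W''_{1,i}+W''_{2,i})$, so that $M=7/(4C)$.

### Delivery Phase

If only one file is requested, the server sends it. Otherwise let $\Gamma_n$ be the graph of users requesting $W_n$, and let $P_i^{(n)}$ be its matrices from Lemma 3.

The server sends the coset of the library modulo a subspace $V\subset\mathbb F^{4\kappa C}$. A user in $\Gamma_n$ can decode if every element of $V$ that vanishes on its two caches has zero $W_n$-part.

The auxiliary matrices below must avoid the zeros of finitely many nonzero polynomials. Their number and degrees are bounded in terms of $C$, so one large field serves all demands.

*Uncoded scheme.* Choose $2\kappa\times\kappa$ matrices $E_i^{(n)}$, and let $V$ consist of all libraries of the form
$$W_{n,i}=P_i^{(n)}y_n+E_i^{(n)}c,\qquad y_1,y_2\in\mathbb F^{4\kappa},\quad c\in\mathbb F^{\kappa}.$$
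For $\{i,j\}\notin\Gamma_n$, the image of $(P_i^{(n)};P_j^{(n)})$ has codimension $\kappa$. We require $(E_i^{(n)};E_j^{(n)})$ to map $\mathbb F^\kappa$ isomorphically onto the quotient by this image. Each such requirement says that a determinant, which is a nonzero polynomial, does not vanish.

Suppose an element of $V$ vanishes on the caches of $\{i,j\}\in\Gamma_1$. The equations $W_{2,i}=W_{2,j}=0$ force $c=0$. Then $W_{1,i}=W_{1,j}=0$ force $y_1=0$, so the $W_1$-part is zero. The same holds with the files exchanged.

Both graphs are nonempty, so this also shows that $(y_1,y_2,c)$ is determined by the library. Hence $\dim V=9\kappa$.

*Coded scheme.* Choose invertible $2\kappa\times2\kappa$ matrices $Q_i^{(n)}$, and let $V$ consist of all libraries of the form $W_{n,i}=Q_i^{(n)}P_i^{(n)}y_n$. Then $\dim V=8\kappa$.

For $\{i,j\}\notin\Gamma_n$, we require the $3\kappa$ symbols $(W'_{n,i},W'_{n,j})$ to be linearly independent functions of $y_n$. This is possible for any one pair. The two row spaces meet in dimension $\kappa$, and each cache can take a complement of the intersection together with its own half of a basis of the intersection. So a suitable minor is a nonzero polynomial in the entries of the $Q$'s, as needed. Since $(W_{n,i},W_{n,j})$ has rank $3\kappa$, it is then determined on $V$ by $(W'_{n,i},W'_{n,j})$.

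Suppose an element of $V$ vanishes on the caches of $\{i,j\}\in\Gamma_1$. Then $W'_{2,i}=W'_{2,j}=0$, and hence $W_{2,i}=W_{2,j}=0$. The cache contents now give $W_{1,i}=W_{1,j}=0$, so $y_1=0$. The same holds with the files exchanged.

**Theorem 2.** For $N=r=2$ and $C\ge5$,
$$R_u^*(M)\le2-\tfrac94M\quad\text{for }0\le M\le\tfrac2C,\qquad R^*(M)\le2-\tfrac{16}{7}M\quad\text{for }0\le M\le\tfrac{7}{4C}.$$

*Proof.* The rate is $2-\dim V/(2\kappa C)$. This equals $2-9/(2C)$ for the uncoded scheme and $2-4/C$ for the coded scheme. Both exceed $1$, so they also cover the demands for a single file. Memory sharing with the point $(0,2)$ gives the two segments. ∎

## IV. Performance Analysis

### A. Comparison with the Lower Bound for $N\le K$

Recall that $\sigma=\min\{j:\binom jr\ge N\}$, so $r\le\sigma\le C$. For integers $0\le\tau\le C$, put
$$\ell(\tau)=\binom{C-\sigma}{\tau}\Big/\binom C\tau=\binom{C-\tau}{\sigma}\Big/\binom C\sigma,$$
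and interpolate linearly between integers.

**Theorem 3.** Let $N\le\binom Cr$.

(a) For $0\le M\le N$,
$$\ell\Big(\frac{CM}{N}\Big)\le\frac{R_u^*(M)}{N}\le\ell\Big(\frac{CM}{N}\Big)+\frac{6+2\ln r}{r}.$$
For $M\le N/C$, the same bounds hold for $R^*(M)$.

(b) Fix $N$, $r$ and $0<\gamma<1$, and define $x$ by $e^{-x}=(1-\gamma)^\sigma$. As $C\to\infty$, every limit point of $R_u^*(\gamma N)/(Ne^{-x})$ lies between
$$1\qquad\text{and}\qquad\frac1r+\exp\frac{x(x+\ln r+2)}{r}.$$

*Proof.* **Lower bounds.** The users inside a set $S$ of $\sigma$ caches can request all the files. The cut-set argument gives $R\ge H(W_1,\dots,W_N\mid Z_S)$. For any placement this is at least $N-\sigma M$, which equals $N\ell(CM/N)$ when $M\le N/C$.

For uncoded placement, choose $S$ uniformly. A symbol stored in $\tau$ caches is missed by $S$ with probability $\ell(\tau)$. The function $\ell$ is convex and nonincreasing, and the average of $\tau$ over the library is at most $CM/N$. Jensen's inequality gives the lower bound in (a). The lower bound in (b) follows because $\ell(\gamma C)\to(1-\gamma)^\sigma$.

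**Choice of $s$.** Given $0<\varepsilon<1$, let $s\ge r$ be the largest integer with $\binom sr\le\varepsilon N$. If there is none, take $s=r$. In both cases $s\le\sigma$ and $\binom{s+1}{r}>\varepsilon N$. If $\sigma-1>s+1$, then
$$\Big(\frac{\sigma-1}{s+1}\Big)^r\le\binom{\sigma-1}{r}\Big/\binom{s+1}{r}<\frac1\varepsilon.$$
So in all cases
$$\sigma-1\le(s+1)\,\varepsilon^{-1/r}.\tag{5}$$
With this $s$, the rate (3) is at most $N(1-s/m)^t+\varepsilon N$. Likewise, the right side of (4) is at most $N(1-\gamma)^s+\varepsilon N$.

**Upper bound in (a).** By memory sharing, it suffices to treat $M=Nt/C$ for integers $1\le t\le C$. Take $m=C$ and $\varepsilon=1/r$. The placement fits, since $1-(1-1/C)^t\le t/C$.

Put $p=\sigma/C$. By the mean value theorem,
$$\Big(1-\frac sC\Big)^t-(1-p)^t\le\frac{\sigma-s}{s}\cdot t\,\frac sC\Big(1-\frac sC\Big)^{t-1}\le\frac{\sigma-s}{s}.$$
Using (5), $s\ge r$ and $r^{1/r}<3/2$,
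$$\frac{\sigma-s}{s}\le(r^{1/r}-1)+\frac{r^{1/r}+1}{r}\le\frac{3\ln r+5}{2r}.$$

Next, $\ell(t)=\prod_{k=0}^{t-1}\max\{0,1-\frac{\sigma}{C-k}\}$, and each factor is at most $1-p$. For $t\le C/2$, replacing the factors one at a time gives
$$(1-p)^t-\ell(t)\le(1-p)^{t-1}\sum_{k<t}\frac{pk}{C-k}\le\frac2\sigma\binom t2p^2(1-p)^{t-1}\le\frac2\sigma.$$
For $t>C/2$, we have $(1-p)^t\le e^{-\sigma/2}\le2/\sigma$.

The three errors $1/r$, $(3\ln r+5)/(2r)$ and $2/\sigma$ add up to at most $(6+2\ln r)/r$.

**Upper bound in (b).** Take $\varepsilon=e^{-x}/r$. By (5), $s\ge\sigma\varepsilon^{1/r}-2$. Since $\sigma\ge r$, this gives
$$\frac s\sigma\ge1-\frac{x+\ln r+2}{r}.$$
Substitute this into $R_u^*(\gamma N)\le Ne^{-xs/\sigma}+\varepsilon N$. ∎

*Remark 3.* Part (b) sharpens (a) when the rate is much smaller than $N$. Let $C\to\infty$ and then $r\to\infty$. If $x=o(\sqrt r)$, the optimal uncoded-placement rate is $(1+o(1))N(1-\gamma)^\sigma$. If $x\to\infty$ and $x=o(r)$, it is $N(1-\gamma)^{(1+o(1))\sigma}$.

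### B. Comparison with a New Lower Bound for Two Files

**Theorem 4.** For $N=2$, $r\ge2$ and $C\ge r+3$,
$$R^*(M)\ge2-\Big(r+\frac27\Big)M,\qquad R_u^*(M)\ge2-\Big(r+\frac14\Big)M.$$
In particular, both bounds of Theorem 2 hold with equality on the stated intervals.

*Proof.* Label five caches by $\mathbb Z_5$, and let $I$ be a set of $r-2$ other caches. For $i\in\mathbb Z_5$, let user $I\cup\{i,i+1\}$ request $W_1$ and user $I\cup\{i,i+2\}$ request $W_2$. Let $\Theta$ consist of the broadcast and $Z_I$. Put
$$h=H(W_1,W_2\mid\Theta),\qquad h_1=H(W_1\mid\Theta,W_2),\qquad h_2=H(W_2\mid\Theta,W_1).$$
Then
$$h\ge2-R-(r-2)M.\tag{6}$$

For $S\subseteq\mathbb Z_5$, define
$$g(S)=H(W_2\mid\Theta,W_1,Z_S)=h_2-H(Z_S\mid\Theta,W_1).$$
This function is supermodular. It vanishes on every set containing a pair $\{i,i+2\}$. Therefore
$$g(\{i-1,i\})+g(\{i,i+1\})\le g(\{i\}),\qquad g(\{i\})+g(\{i+2\})\le h_2.$$
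Summing over $i$ shows that the average of $g(\{i,i+1\})$ is at most $h_2/4$.

Since $\Theta$, $Z_i$ and $Z_{i+1}$ determine $W_1$, we have $h\le2M+g(\{i,i+1\})$. Hence $h\le2M+h_2/4$. The relabelling $i\mapsto2i$ exchanges the two kinds of pairs, so also $h\le2M+h_1/4$. Thus
$$h\le2M+\frac{h_1+h_2}{8}.\tag{7}$$

For any placement, $h_1+h_2\le h$. Then (7) gives $h\le16M/7$.

For uncoded placement, $H(Z_i\mid W_1)+H(Z_i\mid W_2)\le M$ for each cache. Decodability gives
$$h_2\le H(Z_i\mid W_1)+H(Z_{i+2}\mid W_1),\qquad h_1\le H(Z_i\mid W_2)+H(Z_{i+1}\mid W_2).$$
Averaging over $i$ yields $h_1+h_2\le2M$. Then (7) gives $h\le9M/4$.

Combining these two bounds on $h$ with (6) proves the theorem. ∎

*Remark 4.* For two files and small $M$, the acyclic argument charges one file against $r$ caches and the other against $r+1$. This gives $R_u^*(M)\ge2-(r+\frac12)M$, which is exact for $r=1$ [5]. Theorem 4 shows that it is not exact for any $r\ge2$ with $C\ge r+3$. The method of [5], which matches the acyclic bound, therefore has no direct analogue in this network.

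### C. Comparison with the MKR and NR Schemes

Take $C=40$, $r=10$, $N=\binom{30}{10}$ and $M=N/40$. The table lists rates per file.

| Scheme or bound | $R/N$ |
|---|---|
| MKR scheme | 1.92 |
| File-wise delivery | 0.75 |
| Best memory sharing of MKR, NR and file-wise delivery | 0.57 |
| Theorem 1 with $m=40$, $t=1$, $s=25$ | 0.42 |
| Cut-set bound | 0.25 |

The improvement can be exponential in $r$. Let $\gamma=1/r^2$, $\sigma=\lceil r^3/10\rceil$ and $N=\binom\sigma r$, and let $C\to\infty$. Then $x=r/10+o(1)$ for large $r$. By Theorem 3(b), the limit points of $R_u^*(\gamma N)/N$ lie between
$$e^{-0.1r-o(1)}\qquad\text{and}\qquad e^{-0.09r+O(\ln r)}.$$

Now consider the earlier schemes at any memory fraction up to $2\gamma$.

- The MKR scheme and the first NR scheme have $t/C\le(2+o(1))/r^2$. Their rates are at least $((\frac12-o(1))r^2)^r$, which exceeds $N\le((\frac e{10}+o(1))r^2)^r$.
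- File-wise delivery has rate at least $N(1-2/r)$.
- The second NR scheme does not apply.

Any memory sharing with average fraction $\gamma$ puts at least half its weight on fractions up to $2\gamma$. So all combinations of these schemes, including those with coded placement, have rate at least $(\frac12-o(1))N$.

## V. Conclusion

With fewer files than users and a large access degree, the optimal rate per file under uncoded placement is close to the fraction of a file that $\sigma$ caches fail to store. The additive error is $O((\log r)/r)$ for all network and cache sizes. For $N=r=2$, $C\ge5$ and small memory, the optimal rates are known exactly, with and without coded placement.

Three questions remain. Theorem 3(b) leaves an exponential gap when $x$ is of order $r$. We do not know whether Theorem 4 is tight for $r\ge3$. Finally, our file sizes are far larger than Remark 2 requires, so the schemes establish limits and are not practical as they stand.
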